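# When Does $\ell_2$-Adversarial Training Settle in High Dimensions? A Sharp Threshold between Contraction and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of streaming stochastic gradient descent (SGD) on $\ell_2$-adversarial least squares in the high-dimensional limit, with data from a mixture of two centered Gaussians. Let $\gamma$ be the learning rate and $\tau_{\max}$ the larger of the two normalized covariance traces. For $\gamma\tau_{\max}<2$ and every attack radius, the limiting dynamics contract to a unique equilibrium at a dimension-free rate. For a single class this condition is also necessary, which makes Sabelli's fixed-point description unconditional. With two classes, far more than divergence occurs arbitrarily close above the threshold. There are problems on which every non-stationary solution tends to a periodic orbit, with risk spikes of any prescribed relative height. There are also problems whose dynamics emulate any prescribed dissipative ODE, in any number of variables, for all time. SGD follows these dynamics for any polynomial number of steps. Without the attack, every bounded learning curve converges.

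## 1 Introduction

Adversarial training protects a model against small input perturbations by replacing each sample with its worst-case version [2, 3]. For linear regression and an $\ell_2$ attack of radius $\delta>0$, the objective is

$$\mathcal R^{\rm adv}(X)=\tfrac12\,\mathbb E\max_{\|\Delta a\|\le\delta}\big(X^\top(a+\Delta a)-y\big)^2=\tfrac12\,\mathbb E\big(|X^\top a-y|+\delta\|X\|\big)^2. \tag{1}$$

For the data considered here it is strongly convex.

Sabelli [1] showed that, in high dimension, streaming SGD on (1) is described by a system of ODEs. For a single class and a constant learning rate, [1] identifies the long-time limit of this system under a convergence hypothesis supported by simulations. The difficulty is that the attack acts as a learning rate and a ridge penalty which both depend on the current state. Standard least squares has no such feedback. We therefore ask:

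> For which constant learning rates does adversarial training settle, and what can it do when it does not?

**Main contributions.**

- If $\gamma\tau_{\max}<2$, the ODEs are a global contraction for every $\delta>0$ (Theorem 3.1). For a single class they converge if and only if $\gamma<2d/\operatorname{Tr}K$, so the attack does not move the stability threshold (Corollary 3.1).
- The constant 2 is sharp. Arbitrarily close above it, two classes can produce bounded dynamics with periodic risk spikes of any prescribed relative height (Theorem 4.1).
- In the same window, two classes suffice to emulate every dissipative ODE, including chaotic ones (Theorem 4.2). The loss and the number of classes stay fixed, and the ODE is encoded in the two covariance spectra.
- SGD shows these behaviours for polynomially many steps, and they survive small perturbations of the covariances and the teacher (Proposition 4.1).

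**Notation.** We write $c=\sqrt{2/\pi}$ and $\mathrm i=\sqrt{-1}$. Norms of vectors are Euclidean. Symbols introduced inside a step of a proof are local to that step.

## 2 Related Work

**Adversarial training.** The Gaussian form of (1) and its minimizers are studied in [4, 5]. Full-batch adversarial logistic regression with large steps is studied in [6]. The closest work is [1]. Its Proposition 6.2 assumes that the risk stays bounded and that a norm-to-residual ratio $q(t)$ converges. It then proves uniqueness of the limit under an upper bound on $\delta$. Its Propositions 6.4 and 6.5 give boundedness for $\gamma<1$ with isotropic data, and for $\gamma<1/(2\delta^2+2\operatorname{Tr}K/d)$ with power-law data as $d\to\infty$.

**Deterministic dynamics of SGD.** ODE limits are developed in [7, 8, 9, 10]. Thresholds governed by the average eigenvalue are known for standard least squares with one class [7] and with several [9]. Our contraction argument is related to synchronous coupling, which is used for SGD in [11]. That use requires co-coercive sample gradients, whereas the sample gradients of (1) are discontinuous.

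**Cycles and complicated dynamics.** Cycling of SGD on nonconvex losses is discussed in [12] and [13, Appendix F.2]. Discrete-time cycles of gradient descent on logistic regression appear in [14], and period doubling under momentum in [15]. Our orbits occur in the continuous-time limit of plain SGD on a strongly convex objective, and their periods are of order $d$ steps. They are closer to noise-induced periodicity in nonlinear diffusions [16], and the mechanism resembles predator–prey cycles with saturation [17].

Realizing arbitrary dynamics inside a restricted class of equations goes back to Smale [18], and eigenvalue placement is used for a similar purpose in [19]. The scalar equation (15) in our proof is known, in third order, to be chaotic [20, 21].

### 2.1 Model Set-up

**Assumption 1 (Data and targets).** The class $I\in\{1,2\}$ has probabilities $p_1,p_2>0$. Given $I=i$, we have $a\sim\mathcal N(0,K_i)$ and $y=a^\top X^\star+\eta_i\epsilon$, with $\epsilon$ an independent standard Gaussian. The matrices $K_1,K_2$ are nonzero and commute, and $\mathbb E[y^2\mid I=i]>0$.

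A single class is the case $K_1=K_2$, $\eta_1=\eta_2$. We work in a common eigenbasis, where $K_i=\operatorname{diag}(\lambda_{ij})_{j\le d}$ and $X^\star=(x_j^\star)_{j\le d}$. Set $\tau_i=\operatorname{Tr}K_i/d$ and $\bar\tau=\sum_ip_i\tau_i$. Let $\tau_{\min}$ and $\tau_{\max}$ be the smaller and larger of the $\tau_i$.

### 2.2 Algorithmic Set-up

With a fresh sample $(a,y)$ at each step and residual $\varrho=X_k^\top a-y$, SGD is

$$X_{k+1}=X_k-\frac\gamma d\big(|\varrho|+\delta\|X_k\|\big)\Big(\operatorname{sgn}(\varrho)\,a+\delta\frac{X_k}{\|X_k\|}\Big). \tag{2}$$

Its deterministic equivalent has a mean $m_j$ and a variance $v_j$ for each coordinate. Define

$$n^2=\sum_j(m_j^2+v_j),\qquad r_i^2=\eta_i^2+\sum_j\lambda_{ij}\big((m_j-x_j^\star)^2+v_j\big),\qquad N_i^2=r_i^2+2c\delta r_in+\delta^2n^2,$$

$$A_i=1+c\delta\frac n{r_i},\qquad \Lambda_j=\sum_ip_iA_i\lambda_{ij},\qquad B=\delta^2+c\delta\sum_ip_i\frac{r_i}n,\qquad \mathscr R=\frac12\sum_ip_iN_i^2 .$$

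On $\mathcal U=\{v\ge0,\ n>0,\ r_1>0,\ r_2>0\}$ the dynamics are

$$\dot m_j=-\gamma\big(\Lambda_j(m_j-x^\star_j)+Bm_j\big),\qquad \dot v_j=-2\gamma(\Lambda_j+B)v_j+\frac{\gamma^2}d\sum_ip_i\lambda_{ij}N_i^2 . \tag{3}$$

This is the system of [1] for least squares, with class-dependent noise levels, in the variables $\mathscr V_{j,11}=m_j^2+v_j$ and $\mathscr V_{j,12}=m_jx_j^\star$. Started from $m=X_0$, $v=0$, the curve $\mathscr R(t)$ is the deterministic equivalent of $\mathcal R^{\rm adv}(X_{\lfloor td\rfloor})$ [1, Theorem 3.4]. Our proofs do not use that theorem.

## 3 Convergence below the Threshold

Write $\sigma_j=\sqrt{v_j}$ and $Y=(m,\sigma)\in\mathbb R^{2d}$, so that $n=\|Y\|$.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\delta>0$. Every solution of (3) that starts in $\mathcal U$ exists for all $t\ge0$.*

*(a) If $\gamma\tau_{\max}<2$, any two solutions satisfy*

$$\|Y(t)-\tilde Y(t)\|^2\le \exp\!\big(-\gamma\delta^2(1-\tfrac2\pi)(2-\gamma\bar\tau)\,t\big)\,\|Y(0)-\tilde Y(0)\|^2 .$$

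*There is exactly one equilibrium $Y_\infty$. It attracts every solution, and $\delta\|Y_\infty\|\le 2(\mathbb Ey^2)^{1/2}/(2-\gamma\tau_{\max})$.*

*(b) If $\gamma\tau_{\min}\ge2$, then $\mathscr R(t)\to\infty$ along every solution.*

For a single class we drop the index $i$. As functions of $q=n/r$, set $A=1+c\delta q$, $B=\delta^2+c\delta/q$, $D_j=A\lambda_j+B$, $G=1+2c\delta q+\delta^2q^2$, and

$$C_R=\frac\gamma{2d}\sum_j\frac{\lambda_j^2}{D_j},\quad C_B=\frac\gamma d\sum_j\frac{\lambda_j}{D_j},\quad 2F_\infty=\eta^2+\sum_j\lambda_j\Big(\frac{Bx_j^\star}{D_j}\Big)^2,\quad L_\infty=\sum_j\Big(\frac{A\lambda_jx_j^\star}{D_j}\Big)^2 .$$

**Corollary 3.1 (Single class).** *For every $\delta>0$, the risk $\mathscr R(t)$ is bounded if and only if $\gamma<2d/\operatorname{Tr}K$. In that case $q(t)$ converges to the unique $q>0$ with*

$$q^2=(1-GC_R)\frac{L_\infty}{2F_\infty}+\frac12GC_B,\qquad GC_R<1 . \tag{4}$$

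For $\eta=0$, (4) is the fixed-point equation of [1, Proposition 6.2]. The convergence hypothesis and the restriction on $\delta$ made there can therefore be dropped.

**Remark 3.1 (No attack).** For $\delta=0$ and any fixed weight decay, $A_i=1$ and $B$ is constant. Then $m$ is a sum of real exponentials, and $v$ solves a forced linear ODE with a symmetric matrix. Every coordinate is a finite linear combination of terms $t^ke^{st}$ with $s$ real. Hence every bounded solution converges, at every learning rate.

## 4 Dynamics above the Threshold

Multiplying $(a,y)$ and $\delta$ by a constant, and dividing $\gamma$ by its square, changes neither (2) nor $\gamma\tau_i$. We therefore take $\delta=1$ in all examples.

A *block model* is specified by parameters that do not depend on $d$. Given $g_0,\dots,g_J>0$, set $\gamma=\sum_bg_b$. Split $\mathbb R^d$ into blocks of dimensions $dg_b/\gamma+O(1)$, with orthogonal projections $P_b$. Let $K_i=\sum_b\lambda_{ib}P_b$ and $\eta_i>0$, and let $X^\star$ lie in block 0 with norm $\rho\ge0$. As $d\to\infty$, $\gamma\tau_i$ tends to $\sum_bg_b\lambda_{ib}$, and we use this value below.

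The relevant statistics are $U=(e,\chi)$, where $e_b=\|P_b(X-X^\star)\|^2$ and $\chi=\langle X-X^\star,X^\star\rangle$. Summing (3) over blocks and using the time $\gamma t$ gives the *block system*

$$\dot e_b=g_b\sum_ip_i\lambda_{ib}N_i^2-2(\Lambda_b+B)e_b-2B\chi\,\mathbf 1_{b=0},\qquad \dot\chi=-(\Lambda_0+B)\chi-B\rho^2 . \tag{5}$$

Here $r_i^2=\eta_i^2+\sum_b\lambda_{ib}e_b$ and $n^2=\rho^2+2\chi+\sum_be_b$. When $\rho=0$ we have $\chi\equiv0$ and omit it.

### 4.1 Periodic Spikes

**Theorem 4.1.** *For every $\theta>0$ and $M>1$ there is a model with two blocks, $X^\star=0$, $\gamma\tau_{\max}<2+\theta$ and $\gamma\bar\tau<\theta$, with the following properties.*

1. *System (5) has exactly one equilibrium, and it is repelling.*
2. *Every other solution with $e(0)\neq0$ converges to a periodic orbit.*
3. *On every periodic orbit, $\max\mathscr R>M\min\mathscr R$.*

In the example, a rare class with large inputs makes block 0 unstable, and its gradient noise fills block 1. This raises $\|X\|$ and hence the factor $A_2$, so the common class damps block 0. The norm then decays and the cycle restarts. Since $\gamma\bar\tau<\theta$, the learning rate is an arbitrarily small fraction of the threshold for a single Gaussian with the same covariance.

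### 4.2 Arbitrary Dynamics with Two Classes

**Definition 4.1.** A *trapping region* of a $C^1$ vector field $F$ is a nonempty compact set $\mathcal C$ with the following description. It is cut out of an open set by finitely many $C^1$ inequalities $\psi\le0$, and $\nabla\psi\cdot F<0$ at each point of $\mathcal C$ where $\psi=0$.

Let $f$ be a $C^1$ vector field on $\mathbb R^\ell$ with trapping region $D$. We say that $F$ *emulates* $(f,D)$ to accuracy $\zeta$ if there are a trapping region $\mathcal C$ of $F$, a constant $\kappa>0$, and a $C^1$ map $\Pi:\mathcal C\to D$ with a continuous right inverse, such that

$$\|\kappa^{-1}\,\mathrm D\Pi\cdot F-f\circ\Pi\|<\zeta\quad\text{on }\mathcal C .$$

The flow maps a trapping region into its interior at all positive times. So every solution starting in $\mathcal C$ projects, for all time and after a linear time change, to a solution of $\dot x=f(x)$ with forcing smaller than $\zeta$. Every starting point in $D$ occurs.

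**Theorem 4.2.** *For every $(f,D)$ as above and all $\theta,\zeta>0$, there is a two-class block model with $\gamma\tau_{\max}<2+\theta$ whose system (5) emulates $(f,D)$ to accuracy $\zeta$. The map $\Pi$ is a polynomial in $e$. For large $d$, every point of $\mathcal C$ equals $U(X)$ for some $X\ne0$.*

In the construction, the risk is approximately a constant plus a sum of oscillations. The squared amplitudes of $\ell$ of these oscillations follow $f$.

**Corollary 4.1 (Chaos).** *For every $\theta>0$ there is a two-class block model with $\gamma\tau_{\max}<2+\theta$ for which (5) has a return map of topological entropy at least $\log2$.*

### 4.3 Consequences for SGD

**Proposition 4.1.** *Let $\mathcal C\subset\{n,r_1,r_2>0\}$ be a trapping region of (5), let $\Phi$ be the flow, and let $T,\zeta>0$. Put $W=\lceil Td/\gamma\rceil$ and suppose $U(X_0)\in\mathcal C$. For every $H>0$ and all large $d$, with probability at least $1-d^{-H}$,*

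$$U(X_{lW})\in\mathcal C\quad\text{and}\quad\|U(X_{lW+k})-\Phi_{\gamma k/d}(U(X_{lW}))\|\le\zeta\qquad\text{for all }k\le W,\ l\le d^H.$$

*There is $\varepsilon_0>0$, independent of $d$ and $H$, such that this remains true when the data are generated with covariances (in operator norm) and a teacher within $\varepsilon_0$ of those of the model.*

The perturbed covariances need not commute.

**Corollary 4.2.** *In the model of Theorem 4.1, suppose $e(X_0)$ converges as $d\to\infty$ to a point other than $0$ and the equilibrium. There is $T'$ such that the following holds for every $H$ and all large $d$, with probability at least $1-d^{-H}$. Every interval of $T'd$ steps among the first $d^H$ contains $k_1<k_2<k_3$ with*

$$\mathcal R^{\rm adv}(X_{k_2})>M\max\{\mathcal R^{\rm adv}(X_{k_1}),\mathcal R^{\rm adv}(X_{k_3})\}.$$

*This persists under small perturbations as in Proposition 4.1.*

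**Remark 4.1 (Scope).** The examples use one very rare class with very large inputs and noisy labels, and we make no claim about typical data. In Theorem 4.2 the oscillations are small relative to the risk, although their size does not depend on $d$. We do not classify the behaviour of a given problem with $2/\tau_{\max}\le\gamma<2/\tau_{\min}$.

## 5 Proofs of the Main Results

**Outline of the section.** Section 5.1 proves the results of Section 3. Section 5.2 shows that a rare class near the threshold contributes only linear terms to (5). Sections 5.3 and 5.4 use this to prove Theorems 4.1 and 4.2. The statements about SGD are proved in Appendix A.

### 5.1 Contraction and Divergence

*Proof of Theorem 3.1.* The functions $r_i$ and $n$ are convex and Lipschitz in $Y$. The expression $(r^2+2c\delta rn+\delta^2n^2)^{1/2}$ is a norm on $\mathbb R^2$ that is monotone on the positive quadrant. Hence $N_i$ is convex and Lipschitz. By Assumption 1, $r_i^2+\delta^2n^2$ is coercive and never zero, so $\inf N_i>0$.

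Direct differentiation shows that (3) reads

$$\dot m_j=-\gamma\,\partial_{m_j}\mathscr R,\qquad \dot v_j=-2\gamma\sigma_j\,\partial_{\sigma_j}\mathscr R+\frac{\gamma^2}d\sum_ip_i\lambda_{ij}N_i^2 . \tag{6}$$

In particular,

$$\frac{d}{dt}n^2=-2\gamma\langle Y,\nabla\mathscr R\rangle+\gamma^2\sum_ip_i\tau_iN_i^2 . \tag{7}$$

*Existence.* Since $\|\nabla\mathscr R\|\le C(1+n)$, (7) shows that $n$ grows at most exponentially. Call $j$ active if $\lambda_{1j}+\lambda_{2j}>0$. While $n$ is bounded, (6) gives $\dot v_j\ge c_j-C\sqrt{v_j}$ with $c_j>0$ for active $j$. So these $v_j$ are bounded below after any positive time. As $K_i\ne0$, so are $r_1,r_2,n$. Thus solutions are global, and a bounded solution stays in a compact subset of $\mathcal U$.

*(a)* Let $\Delta$ denote the difference between the values along two solutions. For nonnegative convex functions $\phi,\psi$, the tangent inequalities at $Y$ and $\tilde Y$ give

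$$\langle\Delta Y,\Delta\nabla(\phi\psi)\rangle\ge\psi\Delta\phi+\phi\Delta\psi-\tilde\psi\Delta\phi-\tilde\phi\Delta\psi=2\Delta\phi\,\Delta\psi .$$

Apply this to $r_i^2$ and $r_in$ to obtain

$$\mathcal D_i:=\langle\Delta Y,\Delta\nabla(N_i^2/2)\rangle\ge(\Delta r_i)^2+2c\delta\,\Delta r_i\Delta n+\delta^2\|\Delta Y\|^2 .$$

We have $|\Delta n|\le\|\Delta Y\|$. The reverse triangle inequality for the norm above, and completing the square, give respectively

$$\mathcal D_i\ge(\Delta N_i)^2,\qquad\mathcal D_i\ge(1-c^2)\delta^2\|\Delta Y\|^2 . \tag{8}$$

For active $j$ and $t>0$, the AM–GM inequality gives

$$\Delta\sigma_j\Big(\frac{N_i^2}{\sigma_j}-\frac{\tilde N_i^2}{\tilde\sigma_j}\Big)=N_i^2+\tilde N_i^2-N_i^2\frac{\tilde\sigma_j}{\sigma_j}-\tilde N_i^2\frac{\sigma_j}{\tilde\sigma_j}\le(\Delta N_i)^2 .$$

Inactive coordinates have no noise term. By (6) and the first bound in (8),

$$\frac d{dt}\|\Delta Y\|^2\le\sum_ip_i\big(-2\gamma\mathcal D_i+\gamma^2\tau_i(\Delta N_i)^2\big)\le-\gamma\sum_ip_i(2-\gamma\tau_i)\mathcal D_i .$$

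The second bound in (8) now yields the contraction.

Comparing $Y(t)$ with $Y(t+u)$ for $0\le u\le1$ shows that $Y(t)$ is Cauchy. Its limit lies in $\mathcal U$, so it is an equilibrium. It is unique by contraction.

At the equilibrium, (7) and $\langle Y,\nabla N_i\rangle\ge N_i-N_i(0)$ give

$$\sum_ip_i(2-\gamma\tau_i)N_i^2\le2\sum_ip_iN_iN_i(0).$$

The bound on $\|Y_\infty\|$ follows from Cauchy–Schwarz, $\sum_ip_iN_i(0)^2=\mathbb Ey^2$ and $N_i\ge\delta n$.

*(b)* Put $\chi_j=x_j^\star(m_j-x_j^\star)$. Expanding (7) and (3),

$$\frac1\gamma\frac d{dt}n^2=\sum_ip_i\big((\gamma\tau_i-2)N_i^2+2A_i\eta_i^2\big)-2\sum_j\Lambda_j\chi_j,\qquad \frac{\dot\chi_j}\gamma=-(\Lambda_j+B)\chi_j-B(x_j^\star)^2 .$$

Since $B\ge\delta^2$, all $\chi_j$ are nonpositive after a finite time. From then on $n$ is nondecreasing.

Suppose $n$ is bounded. Then so are $\Lambda_j$ and $B$, and eventually $\chi_j\le-\iota(x_j^\star)^2$ for some $\iota\in(0,1)$. As $A_i\ge1$, this gives $\frac d{dt}n^2\ge2\gamma\iota\,\mathbb Ey^2>0$, a contradiction. Hence $\mathscr R\ge\delta^2n^2/2\to\infty$. ∎

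*Proof of Corollary 3.1.* The dichotomy and the convergence follow from Theorem 3.1. An equilibrium with ratio $q$ has $m_j=A\lambda_jx_j^\star/D_j$ and $v_j=\gamma\lambda_jGr^2/(2dD_j)$. These formulas define an equilibrium exactly when

$$r^2=2F_\infty+GC_Rr^2\qquad\text{and}\qquad q^2r^2=L_\infty+\tfrac12GC_Br^2.$$

Since $F_\infty>0$, such an $r>0$ exists if and only if (4) holds. So solutions of (4) correspond bijectively to equilibria. ∎

### 5.2 The Rare-Class Limit

Fix $\eta,\beta,\lambda_0,\kappa_0,\dots,\kappa_J>0$ and $\rho\ge0$. For $1\le b\le J$, fix $\lambda_b,\nu_b\ge0$. The *reduced system* is

$$\dot e_0=\beta+\kappa_0e_0+\sum_{b\ge1}\nu_be_b-2(A\lambda_0+B)e_0,\qquad \dot e_b=\kappa_be_0-(\nu_b+2A\lambda_b+2B)e_b, \tag{9}$$

where

$$A=1+\frac{cn}r,\qquad B=1+\frac{cr}n,\qquad r^2=\eta^2+\sum_{b\ge0}\lambda_be_b,\qquad n^2=\rho^2+\sum_{b\ge0}e_b.$$

For small $h>0$, define a block model by $\lambda_{2b}=\lambda_b$, $\eta_2=\eta$ and, with $b\ge1$,

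$$p_1=h^3,\quad p_1\eta_1^2=\frac\beta2,\quad p_1\lambda_{10}=\frac1h,\quad p_1\lambda_{1b}=\frac{\nu_b+h}2,\quad g_0\lambda_{10}=2+\kappa_0h,\quad g_b\lambda_{1b}=\kappa_bh . \tag{10}$$

All $g_b$ are $O(h^3)$. Hence $\gamma\tau_1=2+h\sum_{b\ge0}\kappa_b$, while $\gamma\tau_2$ and $\gamma\bar\tau$ are $O(h^3)$.

**Lemma 5.1.** *Let $h\to0$, and write $O_*(h)$ for $O(h(1+\|e\|))$.*

*(i) If $\rho=0$, the fields (5) and (9) differ by $O_*(h)$ on $\{e\ge0,\ e\neq0\}$. The difference tends to zero in $C^1$ on compact subsets of $\{e>0\}$. Moreover $2h\mathscr R=e_0+O_*(h)$.*

*(ii) If $\rho>0$, then for $e\ge0$ in a bounded set and $\chi^2\le h$, the $e$-components of (5) differ from (9) by $O(\sqrt h)$. Moreover $\chi\dot\chi<0$ when $\chi^2=h$.*

*Proof.* (i) Put

$$S=p_1r_1^2=\frac{e_0}h+\frac\beta2+\frac12\sum_{b\ge1}(\nu_b+h)e_b .$$

Then $p_1r_1=h\sqrt{hS}$, so $p_1r_1n=O_*(h)$ and $p_1N_1^2=S+O_*(h)$. The other attack terms of class 1 are multiples of $p_1\lambda_{1b}e_bn/r_1$ and $p_1r_1e_b/n$. Both are at most $p_1r_1n$.

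Up to $O_*(h)$, class 1 therefore contributes to $\dot e_0$ and $\dot e_b$ the terms

$$(2+\kappa_0h)S-\frac{2e_0}h=\beta+\kappa_0e_0+\sum_{b\ge1}\nu_be_b+O_*(h),\qquad \kappa_bhS-(\nu_b+h)e_b=\kappa_be_0-\nu_be_b+O_*(h).$$

The noise terms of class 2 are $O_*(h^3)$. So is the error from replacing $p_2$ by 1.

Each error is $h$ times a function that is smooth in $(e,h)$ near $\{e>0,\ h=0\}$, because $hS=e_0$ there. This gives the $C^1$ statement. Finally, $2\mathscr R=S+O(1+\|e\|)$.

(ii) Here $n$ is bounded above and below, and $B$ is bounded. The same estimates apply, with an extra $O(\sqrt h)$ from $\chi$. Since $\Lambda_0\ge1/h$, we get $\chi\dot\chi\le-1+O(\sqrt h)$ when $\chi^2=h$. ∎

### 5.3 Proof of Theorem 4.1

**Step 1: a planar limit.** Let $\alpha\ge10$ be large, depending on $M$. Put $\varkappa=6/\alpha$ and $L(w)=1+\varkappa(w-1)$. In (9) take $J=1$, $\rho=\nu_1=\lambda_1=0$ and

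$$\beta=\frac\varepsilon\alpha,\quad\kappa_0=\alpha+2-\frac1\alpha,\quad\kappa_1=\frac2\varepsilon,\quad\lambda_0=\frac{\varepsilon\alpha^2}{4c^2\varkappa},\quad\eta^2=\frac{\varepsilon\lambda_0(1-\varkappa)}\varkappa .$$

Use the coordinates $e_0=\varepsilon w$, $e_1=z$. Then $n^2=z+\varepsilon w$, $2c\lambda_0/r=\alpha/\sqrt{L(w)}$ and $r=O(\varepsilon\sqrt{1+w})$. We also have $0\le n-\sqrt z\le\sqrt{\varepsilon w}$, $w/n\le\sqrt{w/\varepsilon}$ and $z/n\le\sqrt z$. So (9) differs by $O(\sqrt\varepsilon(1+w+z))$ from the field $F_0$ given by

$$\dot w=\frac{1-w}\alpha+\alpha w\Big(1-\sqrt{z/L(w)}\Big),\qquad\dot z=2(w-z). \tag{11}$$

The convergence is also in $C^1$ on compact subsets of the open quadrant.

Let $F$ be the field (5) in these coordinates. Choose $\varepsilon$ small and then $h$ small, and let $o(1)$ refer to this order of limits. By Lemma 5.1,

$$\|F-F_0\|+|2h\mathscr R/\varepsilon-w|=o(1)\,(1+w+z) \tag{12}$$

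on the whole quadrant, and $F\to F_0$ locally in $C^1$ in its interior. The bounds on $\gamma\tau_{\max}$ and $\gamma\bar\tau$ hold for small $h$.

**Step 2: boundedness.** Up to $O(1+\sqrt z)$, $F_0$ equals the homogeneous field

$$F_{\rm hom}=\big((\kappa_0-2)w-\mu\sqrt{wz},\ 2w-2z\big),\qquad\mu^2=\alpha^3/6 .$$

Along $F_{\rm hom}$, the ratio $u=w/(w+z)$ satisfies

$$(w+z)^2\dot u=\kappa_0wz-\mu w^{1/2}z^{3/2}-2w^2 .$$

By AM–GM, $\mu w^{1/2}z^{3/2}+2w^2\ge3(\mu^2/2)^{1/3}wz\ge1.3\,\alpha wz$. Since $1.3\,\alpha>\kappa_0$, we get $\dot u<0$ whenever $u>0$.

Both $\dot u$ and $\frac d{dt}\log(w+z)$ are continuous functions of $u\in[0,1]$, and the latter equals $-2$ at $u=0$. So for $k$ large, $V=(w+z)e^{ku}$ satisfies $\nabla V\cdot F_{\rm hom}\le-V$. The gradient of $V$ is bounded by homogeneity. Then (12) gives

$$\nabla V\cdot F\le-V/2+C,$$

with $C$ independent of $\varepsilon$ and $h$. Every solution therefore enters a fixed bounded set.

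The field $F$ extends continuously to the origin, and $\dot e_b>0$ where $e_b=0$, because of the noise of class 1. So every $\omega$-limit set is a compact subset of the open quadrant.

**Step 3: the equilibrium.** A zero of $F_0$ in the closed quadrant has $z=w>0$ and

$$\frac1\alpha\Big(\frac1w-1\Big)+\alpha\Big(1-\sqrt{w/L(w)}\Big)=0 .$$

The left side is strictly decreasing, so $(1,1)$ is the only zero. The Jacobian there is

$$\begin{pmatrix}3-1/\alpha&-\alpha/2\\2&-2\end{pmatrix},$$

which has positive trace and determinant. By Step 2, (12) and $C^1$ convergence, $F$ has exactly one zero. It equals $(1,1)+o(1)$ and is repelling, so no other solution accumulates at it. The Poincaré–Bendixson theorem now gives claim 2.

**Step 4: height of the spikes.** Suppose a periodic orbit has $\max\mathscr R\le M\min\mathscr R$. It encloses the equilibrium, so it contains a point with $w=1+o(1)$. By (12), $1/M-o(1)\le w\le M+o(1)$ on the orbit. At the extrema of $z$ we have $z=w+o(1)$. Hence the orbit lies in $[1/(2M),2M]^2$.

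For large $\alpha$, on this square $|\dot z|\le5M$, and $\dot w/w\ge\alpha/50$ wherever $z\le0.95$. Suppose $z\le0.9$ at some time. Then $z\le0.95$ for a further time $1/(100M)$, during which $\log w$ grows by at least $\alpha/(5000M)$. This exceeds $\log(4M^2)$ for large $\alpha$, which is impossible.

So the orbit lies in the rectangle $[1/(2M),2M]\times[0.9,2M]$. There,

$$wz\,\operatorname{div}\frac{F_0}{wz}=-\frac1{\alpha w}+\frac{3w\sqrt z}{L(w)^{3/2}}-\frac{2w}z .$$

As $\alpha\to\infty$ this converges uniformly to $w(3\sqrt z-2/z)\ge0.6\,w$. Fix $\alpha$ so large that it is positive. The same then holds for $F$, and the Bendixson–Dulac criterion excludes a periodic orbit in the rectangle. This contradiction proves claim 3. ∎

### 5.4 Proof of Theorem 4.2

Call a family of vector fields *universal* if, for every $(f,D)$ and $\zeta$, some member emulates $(f,D)$ to accuracy $\zeta$. Emulation is preserved by changes of coordinates and linear changes of time. It is defined by strict inequalities on a compact set, so it is also preserved by uniformly small perturbations of $F$ on $\mathcal C$. We pass universality along a chain of five families.

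**Step 1: resonant systems.** Take distinct positive frequencies $\Omega_1,\dots,\Omega_N$ and complex variables $Z_l$. Set $\Omega_{-l}=-\Omega_l$ and $Z_{-l}=\bar Z_l$. A *resonant system* is

$$\dot Z_l=\alpha_lZ_l+\Gamma_l\sum_{\Omega_{l'}+\Omega_{l''}=\Omega_l}Z_{l'}Z_{l''},\qquad\alpha_l\in\mathbb C,\quad \Gamma_l\in\mathbb C\setminus\{0\}. \tag{13}$$

We claim that this family is universal, with $\Pi$ and the functions defining $\mathcal C$ invariant under the rotations $Z_l\mapsto e^{\mathrm i\Omega_lt}Z_l$.

Translate $D$ into $(0,\infty)^\ell$ and let $\psi(t)=1/(1+t^2)$. Consider the functions $x\mapsto\psi(t+\phi\cdot x)$ with $t\in\mathbb R$ and $\max_D|\phi\cdot x|<1$. Their span is dense in $C(D)$. Indeed, as in [22], differentiating in $\phi$ at $0$ shows that its closure contains every monomial. So $f$ is uniformly approximated by fields

$$\tilde f_k(x)=x_k\sum_{j:\,k(j)=k}C_j\,\psi(t_j+\phi_j\cdot x).$$

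Here $j$ ranges over a finite set, and we may assume that all the real numbers $C_j$ and $\phi_{jk}$ are nonzero.

Choose positive, rationally independent numbers $\omega_k,\omega_j'$. Introduce the following variables.

| variable | $z_k$ | $w_j$ | $q_j$ | $u_j$ | $v_{jk}$ |
|---|---|---|---|---|---|
| frequency | $\omega_k$ | $\omega'_j$ | $2\omega'_j$ | $\omega'_j+\omega_{k(j)}$ | $\omega'_j+\omega_{k(j)}+\omega_k$ |

The only triples in which two frequencies add up to the third are $(w_j,w_j,q_j)$, $(w_j,z_{k(j)},u_j)$ and $(u_j,z_k,v_{jk})$. Hence the following system has the form (13) in the variables $(z,w,q/\varepsilon,u,v)$:

$$\begin{aligned}
\dot z_k&=\varepsilon\Big(\sum_{j:\,k(j)=k}\bar w_ju_j+\sum_j\bar u_jv_{jk}\Big),\\
\dot w_j&=\varepsilon(w_j+\bar w_jq_j)+\varepsilon^2\bar z_{k(j)}u_j,\\
\dot q_j&=-q_j-w_j^2,\\
\dot u_j&=-(1-\mathrm it_j)u_j+C_j\Big(z_{k(j)}w_j+\sum_k\bar z_kv_{jk}\Big),\\
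\dot v_{jk}&=-v_{jk}+\mathrm i(\phi_{jk}/C_j)\,z_ku_j .
\end{aligned} \tag{14}$$

Let $\Pi$ be the map with components $x_k=|z_k|^2$. The fast variables $y=(q,u,v)$ obey $\dot y=\mathsf A(z)(y-y^\circ(z,w))$, where

$$q_j^\circ=-w_j^2,\qquad u_j^\circ=\frac{C_jz_{k(j)}w_j}{1-\mathrm i(t_j+\phi_j\cdot x)},\qquad v_{jk}^\circ=\mathrm i(\phi_{jk}/C_j)\,z_ku_j^\circ .$$

An eigenvalue $s\neq-1$ of $\mathsf A$ solves $(s+1-\mathrm it_j)(s+1)=\mathrm i\phi_j\cdot x$ for some $j$. If $\operatorname{Re}s\ge0$, the left side has modulus at least 1. So for $x\in D$ all eigenvalues have negative real part.

Define $E=\int_0^\infty\|e^{t\mathsf A}(y-y^\circ)\|^2dt$. It is rotation invariant and comparable to $\|y-y^\circ\|^2$. On bounded sets with $x\in D$, it satisfies $\dot E=-\|y-y^\circ\|^2+O(\varepsilon)$. Let

$$\mathcal C=\{x\in D,\ \ (|w_j|^2-1)^2\le\iota^2\text{ for all }j,\ \ E\le\iota^4\}.$$

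The products $\bar z_k\bar u_j^\circ v_{jk}^\circ$ are purely imaginary, and

$$\operatorname{Re}(\bar z_{k(j)}\bar w_ju_j^\circ)=C_j\,x_{k(j)}|w_j|^2\,\psi(t_j+\phi_j\cdot x).$$

Therefore, on $\mathcal C$,

$$\frac{\dot x}{2\varepsilon}=\tilde f(x)+O(\iota),\qquad\frac1{2\varepsilon}\frac d{dt}|w_j|^2=|w_j|^2(1-|w_j|^2)+O(\iota^2+\varepsilon).$$

Take $\tilde f$ close to $f$, then $\iota$ small, then $\varepsilon$ small. Then $\mathcal C$ is a trapping region and the accuracy is $\zeta$. A right inverse of $\Pi$ is $z_k=\sqrt{x_k}$, $w_j=1$, $y=y^\circ$. This proves the claim.

**Step 2: one scalar nonlinearity.** For a real monic polynomial $Q$ with simple roots, consider $Q(\frac d{dt})\xi=\xi^2$. In eigencoordinates indexed by the roots $s$, with $\xi_{\bar s}=\bar\xi_s$, this equation reads

$$\dot\xi_s=s\,\xi_s+\frac{\xi^2}{Q'(s)},\qquad\xi=\sum_s\xi_s . \tag{15}$$

We claim that this family is universal. Fix a system (13) from Step 1 and put $Q_0(s)=\prod_l(s^2+\Omega_l^2)$. Let $\upsilon_l$ be a cube root of $\Gamma_l^{-1}Q_0'(\mathrm i\Omega_l)^{-4}$ with positive real part, and set

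$$Q_1(s)=\prod_l(s-\mathrm i\Omega_l+\iota\upsilon_l)^3(s+\mathrm i\Omega_l+\iota\bar\upsilon_l)^3 .$$

As $\iota\to0$ we have $Q_1(\mathrm i\Omega_l)\sim\iota^3\upsilon_l^3Q_0'(\mathrm i\Omega_l)^3$. Hence

$$\Gamma_l':=\frac{\iota^3}{Q_0'(\mathrm i\Omega_l)\,Q_1(\mathrm i\Omega_l)}\longrightarrow\Gamma_l .$$

Fix $\iota$ small, and perturb $Q_1$ slightly so that its roots are simple and still have negative real part. The resonant field $G$ with coefficients $\Gamma'_l$ then still emulates $(f,D)$, with the same $\mathcal C$ and $\Pi$.

Now take $Q=Q_1\prod_l(s-\mathrm i\Omega_l-\varepsilon\alpha_l)(s+\mathrm i\Omega_l-\varepsilon\bar\alpha_l)$, and divide all variables in (15) by $\varepsilon\iota^3$. Write $Z_l$ for the variable of the root $\mathrm i\Omega_l+\varepsilon\alpha_l$, and $Z'_s$ for those of the roots of $Q_1$.

On bounded sets, $\dot Z'_s=sZ'_s+O(\varepsilon)$. So the field points strictly inward across the boundary of $\{\|Z'\|^2\le\varepsilon\}$. On that set,

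$$\dot Z_l=\mathrm i\Omega_lZ_l+\varepsilon\Big(\alpha_lZ_l+\Gamma'_l\sum_{l',l''}Z_{l'}Z_{l''}\Big)+O(\varepsilon^{3/2}).$$

Make the near-identity change of variables

$$\tilde Z_l=Z_l-\varepsilon\Gamma_l'\sum_{\Omega_{l'}+\Omega_{l''}\ne\Omega_l}\frac{Z_{l'}Z_{l''}}{\mathrm i(\Omega_{l'}+\Omega_{l''}-\Omega_l)} .$$

It gives $\dot{\tilde Z}_l=\mathrm i\Omega_l\tilde Z_l+\varepsilon G_l(\tilde Z)+O(\varepsilon^{3/2})$. The first term does not change rotation-invariant functions. So for small $\varepsilon$, the region $\{\tilde Z\in\mathcal C,\ \|Z'\|^2\le\varepsilon\}$ and the map $\Pi(\tilde Z)$ give the required emulation.

**Step 3: real decay rates.** Put $\bar c=c/\sqrt2<1$. Consider the systems

$$\dot\xi=C_0\xi+\sum_{b=1}^JC_by_b+\xi^2,\qquad\dot y_b=\xi-\mu_by_b, \tag{16}$$

with distinct $\mu_b\in[3+4\bar c,\,4+4\bar c]$, real $C_0$, and real nonzero $C_1,\dots,C_J$.

Given $Q$ of degree $J+1$ from Step 2, fix such $\mu_b$. Put $P(s)=\prod_b(s+\mu_b)$ and $Q_\varepsilon(s)=\varepsilon^{J+1}Q(s/\varepsilon)$. Define the coefficients by the partial fraction expansion

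$$\frac{Q_\varepsilon(s)}{P(s)}=s-C_0-\sum_b\frac{C_b}{s+\mu_b}.$$

For small $\varepsilon$ no $-\mu_b$ is a root of $Q_\varepsilon$, so $C_1,\dots,C_J\neq0$.

Each root $s$ of $Q_\varepsilon$ is an eigenvalue of the linear part of (16), with eigenvector $E_s=(1,((s+\mu_b)^{-1})_b)$. Lagrange interpolation gives $(1,0,\dots,0)=\sum_s\frac{P(s)}{Q_\varepsilon'(s)}E_s$. In this basis, after rescaling time and amplitude, (16) becomes (15) with $1/Q'(s)$ multiplied by $P(\varepsilon s)/P(0)$. This factor tends to 1, so the family (16) is universal.

**Step 4: reduced systems.** We show that every system (16) is a locally uniform limit of systems (9), in affine coordinates. Put $t_b=\mu_b-2-4\bar c\in[1,2]$, and for $b\ge1$ choose

$$(\nu_b,\lambda_b)=\begin{cases}(t_b,\ 0)&\text{if }C_b>0,\\ \big(0,\ t_b/(2+2\bar c)\big)&\text{if }C_b<0.\end{cases}$$

Let $\upsilon_b=\bar c(1-\lambda_b/2)\in(0,1)$. Then $\nu_b-\upsilon_b$ has the sign of $C_b$. So there is $k_b>0$ with $k_b(\nu_b-\upsilon_b)(\mu_b-\upsilon_b)=C_b$. This is where the attack enters: it makes both signs available at every decay rate.

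With sums over $b\ge1$, set

$$\lambda_0=\frac1\varepsilon,\qquad\kappa_b=k_b\mu_b,\qquad\rho^2=1-\varepsilon-\varepsilon\sum k_b,\qquad\eta^2=1-\varepsilon\sum\lambda_bk_b .$$

Use the coordinates $e_0=\varepsilon(1+\varepsilon\xi)$ and $e_b=\varepsilon k_b(1+\varepsilon y_b)$. Then

$$n^2=1+\varepsilon^2\Big(\xi+\sum k_by_b\Big),\qquad r^2=2+\varepsilon\xi+\varepsilon^2\sum\lambda_bk_by_b .$$

Locally uniformly in $(\xi,y)$,

$$\frac{cn}r=\bar c\Big(1-\frac{\varepsilon\xi}4+\varepsilon^2\Big(\frac{3\xi^2}{32}+\frac\xi2\Big)\Big)+\frac{\varepsilon^2}2\sum k_b\upsilon_by_b+O(\varepsilon^3),\qquad\frac{cr}n=2\bar c\Big(1+\frac{\varepsilon\xi}4\Big)+O(\varepsilon^2).$$

Hence $\nu_b+2A\lambda_b+2B=\mu_b+\varepsilon\upsilon_b\xi+O(\varepsilon^2)$, and (9) becomes

$$\dot y_b=(\mu_b-\upsilon_b)\xi-\mu_by_b+O(\varepsilon),$$

$$\begin{aligned}\varepsilon^2\dot\xi={}&\big[\beta+\varepsilon\kappa_0-2-2\bar c+\varepsilon C'\big]+\varepsilon\xi\big[\varepsilon\kappa_0-2-\tfrac32\bar c+\varepsilon C''\big]\\&+\varepsilon^2\Big(\tfrac5{16}\bar c\,\xi^2+\sum k_b(\nu_b-\upsilon_b)y_b\Big)+O(\varepsilon^3).\end{aligned}$$

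The constants $C',C''$ and the error terms do not depend on $\beta$ or $\kappa_0$.

Choose $\kappa_0$ so that the second bracket equals $\varepsilon C_0$, and $\beta$ so that the first vanishes. Then $\kappa_0>0$ and $\beta=\bar c/2+O(\varepsilon)>0$, as required. Divide $y_b$ by $\mu_b-\upsilon_b$, and multiply all variables by $5\bar c/16$. The result is (16) up to $O(\varepsilon)$. So the systems (9) with $\rho>0$ are universal, with trapping regions inside $\{e>0\}$.

**Step 5: block models.** Given such a system and its region $\mathcal C$, take the model (10). By Lemma 5.1(ii), for small $h$ the set $\{e\in\mathcal C,\ \chi^2\le h\}$ is a trapping region of (5), the emulation persists, and $\gamma\tau_{\max}<2+\theta$. On this set $\chi^2<\rho^2e_0$, so every point is $U(X)$ for some $X\neq0$. The map $\Pi$ is a composition of affine and quadratic maps. ∎

*Proof of Corollary 4.1.* We use Smale's solenoid [23]. It is a diffeomorphism of a closed manifold that maps a solid torus into its interior and doubles the angular coordinate. Embed its suspension flow in some $\mathbb R^\ell$. Extend it to a closed tubular neighbourhood $D$ by lifting the field and adding a normal contraction. Apply Theorem 4.2 with small $\zeta$.

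Let $\Sigma\subset\mathcal C$ be the compact set of points whose image under $\Pi$ projects into the solid torus in the base fibre. Let $\vartheta:\Sigma\to\mathbb R/\mathbb Z$ be the angle. The return map $\mathcal P:\Sigma\to\Sigma$ is well defined and continuous, and $\vartheta\circ\mathcal P=2\vartheta+E$ for a small continuous real function $E$.

Following Franks [24], put

$$\Theta=\vartheta+\sum_{k\ge0}2^{-k-1}E\circ\mathcal P^k .$$

Then $\Theta$ is continuous and $\Theta\circ\mathcal P=2\Theta$. The right inverse of $\Pi$ provides a loop in $\Sigma$ on which $\vartheta$, and hence $\Theta$, has degree one. So $\Theta$ is onto. The doubling map is thus a factor of $\mathcal P$, and the entropy of $\mathcal P$ is at least $\log2$. ∎

## A SGD Follows the Block System

*Proof of Proposition 4.1.* We use the usual martingale argument for summary statistics (see [10]), restarted on each window. The set $\Phi_T(\mathcal C)$ is compact and interior to $\mathcal C$. Shrink $\zeta$ so that its $2\zeta$-neighbourhood lies in $\mathcal C$. Shrink it further so that $n,r_1,r_2$ are bounded below on the closed $\zeta$-neighbourhood $\mathcal C'$ of $\mathcal C$. The field $F$ of (5) is Lipschitz on $\mathcal C'$.

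Fix $X$ with $U(X)\in\mathcal C'$, so that $n=\|X\|$ is bounded above and below. One step of (2) is $X^+=X-\frac\gamma d\mathcal G$, where

$$\mathcal G=\psi a+(|\varrho|+n)\frac Xn,\qquad\psi=\varrho+n\operatorname{sgn}\varrho .$$

Given $I=i$, we have $\varrho\sim\mathcal N(0,r_i^2)$ and $\mathbb E[a\mid\varrho]=K_i(X-X^\star)\varrho/r_i^2$. Hence

$$\mathbb E[\mathcal G\mid I=i]=A_iK_i(X-X^\star)+(1+cr_i/n)X,\qquad\mathbb E[\psi^2\mid I=i]=N_i^2 .$$

Also $\|P_ba\|^2/d=\lambda_{ib}g_b/\gamma+O(d^{-1/2})$ in $L^2$. By Cauchy–Schwarz,

$$\frac\gamma d\,\mathbb E\big[\|P_b\mathcal G\|^2\mid I=i\big]=g_b\lambda_{ib}N_i^2+O(d^{-1/2}).$$

Perturbing the covariances and the teacher by $\varepsilon_0$, while keeping the definition of $U$, changes these expressions by $O(\varepsilon_0)$. Expanding the squares in $U$ gives

$$\mathbb E[U(X^+)-U(X)]=\frac\gamma d\Big(F(U(X))+O(\varepsilon_0+d^{-1/2})\Big).$$

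Gaussian moment bounds give $\|U(X^+)-U(X)\|_{L^q}\le C_q/d$ for every $q\ge2$.

Start in $\mathcal C$, and stop when the distance to the ODE solution first exceeds $\zeta$. By Burkholder's inequality, the maximum of the martingale part over $W$ steps has $L^q$ norm $O(d^{-1/2})$. It therefore exceeds $d^{-1/4}$ with probability $O(d^{-q/4})$.

Outside that event, the discrete Grönwall inequality bounds the distance, up to and including the stopping time, by $C(\varepsilon_0+d^{-1/4})$. This is less than $\zeta$ for small $\varepsilon_0$ and large $d$. So the stopping time is not reached, and $U(X_W)\in\mathcal C$.

All bounds are uniform over starting points with $U(X_0)\in\mathcal C$. The Markov property and a union bound over the windows, with $q>8H$, finish the proof. ∎

*Proof of Corollary 4.2.* Use the coordinates of Section 5.3. From the set

$$\{w\ge0,\ z\ge0,\ w+z\ge\iota,\ V\le V_0\}$$

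remove a small open ellipse around the equilibrium, chosen so that the field crosses it outward. For $\iota$ small and $V_0$ large, Steps 2 and 3 of that section show that the result $\mathcal C$ is a trapping region. It contains $e(X_0)$ for large $d$.

By Theorem 4.1, every solution in $\mathcal C$ has times $s_1<s_2<s_3$ with $\mathscr R(s_2)>M\max\{\mathscr R(s_1),\mathscr R(s_3)\}$. By compactness and continuous dependence, we can take $s_3\le T$ and a uniform positive margin in this inequality.

On bounded sets, $\mathcal R^{\rm adv}(X)=\mathscr R(U(X))+O(\varepsilon_0)$. Apply Proposition 4.1 with $\zeta$ and $\varepsilon_0$ small relative to the margin. Every interval of $2W$ steps contains a full window, so $T'=3T/\gamma$ works. ∎
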